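\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vG}{\boldsymbol{G}}
\newcommand{\wopt}{\vw_{\rm opt}}
\newcommand{\sdq}{\sigma^2_{\rm SDQ}}

\begin{document}

\title{A Short Convergence Proof for Heterogeneous\\ Federated Learning with Adaptive Lattice Codes}
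\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) can reduce its uplink traffic with dithered lattice quantizers that change between users and rounds. Lang, Simhi, and Shlezinger showed that such schemes retain the $\mathcal{O}(1/T)$ rate for smooth and strongly convex objectives. Their proof combines a dithering theorem, a distortion bound, a one-step lemma that tracks heterogeneity, and an induction. We give a self-contained proof about one column long. It starts from the observation that, given the transmitted codeword, the quantization error is the mirror image of the dither in a centrally symmetric set. One classical chain of inequalities and one orthogonal sum then complete the argument. We recover the original bound with its constants, through a tighter bound that has no heterogeneity term and allows the lattices to depend on the gradients. Distortion and overloading are understood as in the original proof, and we show by example that the two definitions printed with the original theorem must be amended accordingly.
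\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), a server trains a model from updates that users compute on their own data~\cite{mcmahan}. These updates are long vectors, and they are commonly quantized before transmission. Lattice quantizers with subtractive dither suit this task because their error has zero mean and a distribution that does not depend on the input~\cite{gray,zamirfeder}. They have been analyzed for distributed training in scalar form~\cite{abdi}, and for FL with one lattice shared by all users~\cite{uveqfed}.

Lang, Simhi, and Shlezinger~\cite{olala} let every user select a new lattice in every round. Their main theorem, \cite[Thm.~III.2]{olala}, bounds the expected excess risk after $T$ rounds by an explicit $\mathcal{O}(1/T)$ expression. Its proof follows the analysis of federated averaging by Li \emph{et al.}~\cite{li}. It estimates each local objective separately, gathers the mismatch into a heterogeneity gap, and imports both a dithering theorem and an induction. Later work on dithered FL takes a similar route~\cite{shiu}.

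A shorter proof can be assembled from known parts. The dithering theorem follows from a Fourier criterion~\cite{schuchman,gray} or, more directly, from the \emph{crypto lemma}, which states that a shift modulo the lattice preserves the uniform distribution on a cell (see \cite[Ch.~4]{zamirbook} and the recent account in \cite[App.~A]{domb}). A variance computation then identifies the scheme with stochastic gradient descent (SGD), as in \cite[Lem.~3]{abdi}. For SGD there are short analyses by induction \cite[Thm.~4.7]{bottou} and by weighted telescoping~\cite{lacoste,karimi,stich}. This combination, with Stich's version~\cite{stich} of the last part, is the simplest earlier route we know, and we use it as our benchmark.

In this work we prove the theorem without the crypto lemma and without a separate variance bound. The dithers that produce a given codeword form the intersection of two translates of a symmetric cell. A point reflection maps this intersection onto itself and turns the dither into the quantization error, so the two have the same distribution. After the model error is rescaled by the inverse learning rate, an exact gradient step cannot lengthen it, and each random draw adds only its own variance to the mean square. Adding up these variances gives the theorem.

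We have not seen the reflection argument elsewhere, although its conclusion is classical. The optimization ingredients are not new. The gradient-step inequality is the unconstrained case of Nesterov's gradient mapping estimate \cite[Sec.~2.2]{nesterov}, and the rescaling is the quadratic weighting of \cite[Thm.~4]{karimi} and \cite[App.~A]{stich}; see also~\cite{lacoste}.

Section~\ref{sec:model} sets up FL and lattice coding. Section~\ref{sec:main} states the convergence bound and compares the proofs. Section~\ref{sec:study} examines two definitions printed in~\cite{olala}, and Section~\ref{sec:conc} concludes. The entire proof of the main theorem is in Appendices~\ref{app:sdq} and~\ref{app:main}.

Vectors and matrices are set in boldface. We write $\E$ for expectation, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The lattice dimension is $\ell$, so that $L$ refers only to smoothness.

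\section{System Model and Preliminaries}\label{sec:model}
We recall the setting of~\cite{olala}: the learning problem in Subsection~\ref{ssec:fl}, and the quantizer in Subsection~\ref{ssec:lattice}.

\subsection{Federated Learning}\label{ssec:fl}
Each of $U$ users holds a dataset $\mathcal{D}_u$, regarded as fixed, with a differentiable empirical risk $F_u:\R^m\to\R$. The server seeks
\begin{equation}
\wopt=\arg\min_{\vw}F(\vw),\qquad F\triangleq\frac1U\sum_{u=1}^U F_u.
\end{equation}
The gradient of the loss on the $i$th sample of $\mathcal{D}_u$ is denoted $\nabla F_u(\vw;i)$. The \emph{heterogeneity gap} is
\begin{equation}
\Gamma\triangleq\frac1U\sum_{u=1}^U\Big(F_u(\wopt)-\min_{\vw}F_u(\vw)\Big)\ge0.
\end{equation}

\subsection{Lattice Coding}\label{ssec:lattice}
\begin{definition}[Lattice quantizer]
An invertible $\vG\in\R^{\ell\times\ell}$ generates the lattice $\cL=\vG\Z^\ell$. Its basic cell $\cP_0$ is the set of points closer to $\boldsymbol0$ than to any other point of $\cL$. For a radius $\gamma>0$, the quantizer $Q_{\cL_\gamma}$ returns a nearest point of the codebook $\cL_\gamma=\{\vz\in\cL:\|\vz\|\le\gamma\}$. On $\R^m$, with $\ell$ dividing $m$, it acts separately on blocks of length $\ell$.
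\end{definition}

Since $\cL=-\cL$, we have $\cP_0=-\cP_0$. Ties between lattice points occur on a set of volume zero, which we ignore.

\begin{definition}[Subtractive dithered quantization (SDQ)]\label{def:sdq}
Let each block of $\vd\in\R^m$ be uniform on $\cP_0$. For $\vx\in\R^m$, put
\begin{equation}
Q^{\rm SDQ}_{\cL_\gamma}(\vx)=Q_{\cL_\gamma}(\vx+\vd)-\vd.
\end{equation}
The quantizer is \emph{not overloaded} if, almost surely, the point of $\cL$ nearest to each block of $\vx+\vd$ belongs to $\cL_\gamma$. Its \emph{distortion} is
\begin{equation}\label{eq:sigma}
\sdq(\vG)\triangleq\E\|\vd\|^2=\frac m\ell\cdot\frac{\int_{\cP_0}\|\vv\|^2\,d\vv}{\mathrm{Vol}(\cP_0)}.
\end{equation}
\end{definition}

These are the notions of overloading and distortion on which the proof in~\cite{olala} relies; see Section~\ref{sec:study}. We need a single classical property of SDQ~\cite{gray,zamirfeder}, which we prove by reflection.

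\begin{lemma}\label{lem:sdq}
Fix $\vx$, and suppose that the quantizer is not overloaded. Then each block of $\ve=Q^{\rm SDQ}_{\cL_\gamma}(\vx)-\vx$ is uniform on $\cP_0$. In particular, $\E\ve=\boldsymbol0$ and $\E\|\ve\|^2=\sdq(\vG)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sdq}.
\end{IEEEproof}

\section{Convergence with Adaptive Lattices}\label{sec:main}
We describe the training procedure in Subsection~\ref{ssec:scheme}, state its guarantee in Subsection~\ref{ssec:analysis}, and compare the available proofs in Subsection~\ref{ssec:discussion}.

\subsection{FL with Adaptive Lattice Quantizers}\label{ssec:scheme}
\subsubsection{User-Side Encoding}
In round $t\ge1$, user $u$ receives the model $\tilde\vw_t$, draws a sample index $i_t^u$, and computes $\hat\vg_t^u=\nabla F_u(\tilde\vw_t;i_t^u)$. It then selects a generator $\vG_t^u$ and a radius $\gamma_t^u$, which define a quantizer $Q^{\rm SDQ}_{t,u}$. Finally, it draws a dither, shared with the server, and sends the codewords of the dithered gradient along with a description of the lattice.

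We list the draws of a round user by user, with each index preceding its dither. Every draw is fresh: given all that precedes it, the index is uniform on $\mathcal{D}_u$, and each dither block is uniform on the selected cell. The lattice may depend on anything that precedes its dither, including $\hat\vg_t^u$.

\subsubsection{Server-Side Decoding}
The server removes the dithers and sets
\begin{equation}\label{eq:update}
\tilde\vw_{t+1}=\tilde\vw_t-\frac{\eta_t}{U}\sum_{u=1}^U Q^{\rm SDQ}_{t,u}(\hat\vg_t^u).
\end{equation}
As in \cite[Thm.~III.2]{olala}, the quantized vector is the gradient. Quantizing the update $-\eta_t\hat\vg_t^u$ with the codebook scaled by $\eta_t$ is equivalent.

\subsection{Theoretical Analysis}\label{ssec:analysis}
We use the four assumptions of~\cite{olala} in the following form.
\begin{enumerate}[label={\em AS\arabic*}]
\item\label{as:data} The datasets may come from different distributions. We need only the identity $\E_i\nabla F_u(\vw;i)=\nabla F_u(\vw)$ for a uniform index $i$, which holds for any empirical risk.
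\item\label{as:var} $\E_i\|\nabla F_u(\vw;i)-\nabla F_u(\vw)\|^2\le\sigma_u^2$ for all $u$ and $\vw$.
\item\label{as:load} None of the quantizers $Q^{\rm SDQ}_{t,u}$ is overloaded.
\item\label{as:cvx} Every $F_u$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. We need only the average of these conditions: for all $\vw,\vv$,
\begin{align}
\tfrac\mu2\|\vv\|^2&\le F(\vw+\vv)-F(\vw)-\langle\nabla F(\vw),\vv\rangle\notag\\
&\le\tfrac L2\|\vv\|^2.\label{eq:sandwich}
\end{align}
\end{enumerate}

Write $\Delta_t\triangleq\E\|\tilde\vw_t-\wopt\|^2$ and $B_t\triangleq V_t+2L\Gamma$, where
\begin{equation}\label{eq:V}
V_t\triangleq\frac1{U^2}\sum_{u=1}^U\Big(\sigma_u^2+\E\,\sdq(\vG_t^u)\Big).
\end{equation}
The expectation in \eqref{eq:V} matters only when the lattices are random.

\begin{theorem}[FL convergence bound]\label{thm:main}
Assume \ref{as:data}--\ref{as:cvx}. Let $\kappa=L/\mu$, $\nu\ge2\kappa-1$, and $\eta_t=2/(\mu(\nu+t))$. For every $T\ge1$,
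\begin{align}
&\E F(\tilde\vw_T)-F(\wopt)\notag\\
&\quad\le\frac{\kappa}{(\nu+T-1)^2}\bigg(\frac2\mu\sum_{t=1}^{T-1}V_t+\frac{\mu\nu^2}{2}\Delta_1\bigg)\label{eq:strong}\\
&\quad\le\frac{\kappa}{\nu+T-1}\bigg(\frac2\mu\max_{1\le t\le T}B_t+\frac{\mu\nu}{2}\Delta_1\bigg).\label{eq:orig}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}
\smallskip

With $\nu=\max\{8\kappa,1\}$, inequality \eqref{eq:orig} is \cite[Thm.~III.2]{olala}. The intermediate bound \eqref{eq:strong} says more. A single coarsely quantized round contributes only $\mathcal{O}(1/T^2)$ to it, and so does the initial error. It also contains no $\Gamma$, as one expects when all users take one local step. Heterogeneity enters $V_t$ only through the variances $\sigma_u^2$ and through the lattices that the users need in order to avoid overloading.

\subsection{Discussion}\label{ssec:discussion}
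Table~\ref{tab:compare} compares the three proofs. Relative to~\cite{olala}, most of the saving comes from applying smoothness and convexity to $F$ itself. This removes the per-user estimates and the manipulations involving $\Gamma$. The rescaling then removes the induction.

The benchmark already has these two advantages, and our gain over it is smaller. The main difference is the treatment of the dither. The direct proof of the crypto lemma cuts a shifted cell into pieces, translates them by lattice vectors, and verifies that they reassemble into the basic cell. Symmetry of the cell is then used to obtain a zero mean. In Appendix~\ref{app:sdq}, symmetry does all the work: each piece is mapped onto itself, so there is nothing to reassemble. In addition, one orthogonal sum replaces both the variance lemma and the cross-term computation, and no bound on $\|\nabla F\|^2$ has to be quoted.

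\begin{table*}[t]
\centering
\caption{What each proof of \eqref{eq:orig} uses}
\label{tab:compare}
\begin{tabular}{p{0.12\textwidth}p{0.28\textwidth}p{0.28\textwidth}p{0.21\textwidth}}
\toprule
Task & Original proof~\cite{olala} & Benchmark~\cite{zamirbook,abdi,stich} & This paper\\
\midrule
Dither error & Cited dithering theorem & Crypto lemma and symmetry of the cell & Symmetry of the cell\\
Noise in a round & Distortion theorem and a cross term & Variance lemma and a cross term & One orthogonal sum \eqref{eq:walk}\\
Gradient step & Per-user gradient-norm and convexity bounds, Jensen's inequality, regrouping into $\Gamma$ & Cited gradient-norm bound and a one-step lemma & One chain \eqref{eq:chain}\\
All rounds & Induction cited from~\cite{li} & Telescoping with quadratic weights & The same telescoping\\
\bottomrule
\end{tabular}
\end{table*}

\section{Analytical Study}\label{sec:study}
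Two definitions printed in~\cite{olala} differ from what its proof uses. We show here that each, taken literally, makes the theorem false in general. Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Distortion Normalization}
In \cite[Eq.~(9) and App.~B]{olala}, $\sdq$ stands for the second moment of the error vector, as it does in \eqref{eq:sigma}. However, \cite[Eq.~(10)]{olala} defines it per coordinate, which is $m$ times smaller. The per-coordinate version can be settled completely.

\begin{proposition}\label{prop:norm}
Assume \ref{as:data}--\ref{as:cvx}, let $\nu=8\kappa$, and replace $\sdq$ by $\sdq/m$ in $B_t$. Then the bound \eqref{eq:orig} on the excess risk remains valid for $m\le2$, and has a counterexample for every $m\ge3$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:norm}.
\end{IEEEproof}

\subsection{Quantization Overloading}
The proof in~\cite{olala} uses the absence of overloading to conclude that the error is uniform on $\cP_0$. An error block lies in $\cP_0$ only if the transmitted codeword is the nearest point of the full lattice. Hence \ref{as:load} covers every case in which that conclusion holds. The condition printed in \cite[Thm.~II.3]{olala} is instead that every dithered block has norm less than $\gamma$. This does not suffice, because the lattice point nearest to such a block can have norm greater than $\gamma$.

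\begin{proposition}\label{prop:load}
There is an instance satisfying \ref{as:data}, \ref{as:var}, and \ref{as:cvx}, with $\nu=8\kappa$ and one fixed codebook, in which every dithered block has norm less than $\gamma$, yet $\E F(\tilde\vw_T)-F(\wopt)$ does not tend to zero.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:load}.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}
We gave a short, self-contained proof of the convergence bound of~\cite{olala} for FL with adaptive lattices. A reflection identifies the distribution of the quantization error, and the mean square of the rescaled model error then grows by at most the variance injected in each round. The argument yields the original constants, removes the heterogeneity term, and covers lattices chosen from the current gradient.

\appendices

\section{Proof of Lemma~\ref{lem:sdq}}\label{app:sdq}
It suffices to treat one block, so let $\vx,\vd,\ve\in\R^\ell$. As there is no overloading, $\vz\in\cL$ is sent exactly when $\vx+\vd\in\vz+\cP_0=\vz-\cP_0$, that is, when
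\[
\vd\in\cP_0\cap(\vz-\vx-\cP_0).
\]
In that case $\ve=\vz-\vx-\vd$. The reflection $\vd\mapsto\vz-\vx-\vd$ preserves volume and swaps the two sets being intersected, so it preserves the uniform distribution on their intersection. Thus $\ve$ and $\vd$ have the same distribution given the codeword, and therefore also unconditionally. The mean is zero because $\cP_0=-\cP_0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We may assume that $\Delta_1$ and $V_1,\dots,V_{T-1}$ are finite. Put
\[
\vr_t=\tilde\vw_t-\wopt,\quad \vg_t=\nabla F(\tilde\vw_t),\quad \vy_t=(\nu+t-1)\vr_t.
\]
Since $\eta_t\le1/L$, the two sides of \eqref{eq:sandwich} at $\tilde\vw_t$ give
\begin{align}
\tfrac\mu2\|\vr_t\|^2-\langle\vg_t,\vr_t\rangle
&\le F(\wopt)-F(\tilde\vw_t)\notag\\
&\le F(\tilde\vw_t-\eta_t\vg_t)-F(\tilde\vw_t)\notag\\
&\le-\tfrac{\eta_t}2\|\vg_t\|^2.\label{eq:chain}
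\end{align}
Multiplying the two ends by $2\eta_t$ and rearranging,
\[
\|\vr_t-\eta_t\vg_t\|^2\le(1-\mu\eta_t)\|\vr_t\|^2\le\big(1-\tfrac1{\nu+t}\big)^2\|\vr_t\|^2.
\]

Let $\vs_t^u=\hat\vg_t^u-\nabla F_u(\tilde\vw_t)$ and $\ve_t^u=Q^{\rm SDQ}_{t,u}(\hat\vg_t^u)-\hat\vg_t^u$ be the sampling and quantization errors. The update \eqref{eq:update} reads
\begin{equation}\label{eq:walk}
\vy_{t+1}=(\nu+t)(\vr_t-\eta_t\vg_t)-\frac{2}{\mu U}\sum_{u=1}^U(\vs_t^u+\ve_t^u).
\end{equation}
We have just shown that the first term has norm at most $\|\vy_t\|$. By \ref{as:data}, \ref{as:load}, and Lemma~\ref{lem:sdq}, each of $\vs_t^1,\ve_t^1,\dots,\vs_t^U,\ve_t^U$ has mean zero given all that precedes its draw. The $2U+1$ terms in \eqref{eq:walk} are therefore orthogonal in mean square, and \ref{as:var} and Lemma~\ref{lem:sdq} give
\[
\E\|\vy_{t+1}\|^2\le\E\|\vy_t\|^2+4V_t/\mu^2.
\]
Summing over $t<T$,
\[
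(\nu+T-1)^2\Delta_T\le\nu^2\Delta_1+\frac4{\mu^2}\sum_{t=1}^{T-1}V_t.
\]
At $\wopt$ the gradient vanishes, so \eqref{eq:sandwich} bounds the expected excess risk by $L\Delta_T/2$. This proves \eqref{eq:strong}. Finally, \eqref{eq:orig} follows because $V_t\le B_t$ and both $T-1$ and $\nu$ are at most $\nu+T-1$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:norm}}\label{app:norm}
Write $n=\nu+t$ and $N=\nu+T-1$, and keep $V_t$ as in \eqref{eq:V}.

\emph{Validity for $m\le2$.} By \eqref{eq:sandwich} at $\wopt$, the middle inequality of \eqref{eq:chain} has slack at least $\frac\mu2\|\vr_t-\eta_t\vg_t\|^2$. Retaining it gives
\[
(1+\mu\eta_t)\|\vr_t-\eta_t\vg_t\|^2\le(1-\mu\eta_t)\|\vr_t\|^2,
\]
so the orthogonal sum \eqref{eq:walk} yields
\[
\Delta_{t+1}\le\frac{n-2}{n+2}\Delta_t+\frac{4V_t}{\mu^2n^2}.
\]
Since $n^2\le(n-1)(n+2)$ for $n\ge2$,
\[
n^2(n-1)\Delta_{t+1}\le(n-1)^2(n-2)\Delta_t+\frac{4(n-1)V_t}{\mu^2}.
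\]
We sum over $t<T$ and use $\sum_{t<T}(\nu+t-1)\le N(N-1)/2$ and $\nu\le N$ to get
\[
N\Delta_T\le\nu\Delta_1+\frac2{\mu^2}\max_{t\le T}V_t.
\]
Thus the excess risk obeys \eqref{eq:orig} with $V_t/2$ in place of $B_t$. For $m\le2$, $V_t/2$ is at most the per-coordinate version of $B_t$.

\emph{Failure for $m\ge3$.} Take one user with $F(\vw)=\frac12\|\vw\|^2$, exact gradients, $\tilde\vw_1=\boldsymbol0$, $\cL=\Z$, and $\gamma=3/2$. Here $L=\mu=1$, $\nu=8$, $\Gamma=0$, and $\sdq=m/12$. The update is $\tilde\vw_{t+1}=(1-\eta_t)\tilde\vw_t-\eta_t\ve_t^1$. By induction, all coordinates stay in $[-\frac12,\frac12]$ and all dithered coordinates in $[-1,1]$, so there is no overloading in either sense. Lemma~\ref{lem:sdq} gives the exact recursion
\[
n^2(n-1)^2\Delta_{t+1}=(n-1)^2(n-2)^2\Delta_t+\tfrac m3(n-1)^2.
\]
At $T=23$ we have $N=30$ and $\sum_{k=8}^{29}k^2=8415$. The expected excess risk is therefore
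\[
\frac{\Delta_{23}}2=\frac m6\cdot\frac{8415}{30^2\cdot29^2}=\frac1{180}\cdot\frac{8415\,m}{25230}.
\]
For $m\ge3$ this exceeds $1/180$, which is the value of the per-coordinate version of \eqref{eq:orig}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:load}}\label{app:load}
Take $m=1$ and three users with exact gradients of
\[
F_1(w)=0.5w^2+2.2w,\quad F_2(w)=F_3(w)=2.5w^2-1.1w.
\]
Then $F(w)=\frac{11}6w^2$, $w_{\rm opt}=0$, $\mu=1$, $L=5$, and $\nu=40$. All users have $\cL=\Z$ and $\gamma=2.9$, so the codebook is $\{-2,\dots,2\}$. Put $v_t=\tilde w_t-0.02$, and start from $v_1=0$.

Suppose that $|v_t|\le0.15$. The dithered gradient of user~1 lies in $[1.57,2.87]$, so this user sends $2$ whatever its dither $d_t^1$ is. The dithered gradients of users~2 and~3 lie in $[-2.25,0.25]$, so Lemma~\ref{lem:sdq} applies to their errors $e_t^2$ and $e_t^3$. All three dithered gradients have modulus less than $\gamma$, and \eqref{eq:update} becomes
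\[
v_{t+1}=\Big(1-\frac{10\eta_t}3\Big)v_t+\frac{10\eta_t}3\cdot\frac{d_t^1-e_t^2-e_t^3}{10}.
\]
This is a convex combination of two numbers of modulus at most $0.15$, the second of which has mean zero. By induction, $|v_t|\le0.15$ and $\E v_t=0$ for all $t$. Hence $\E F(\tilde w_T)\ge\frac{11}6(0.02)^2$ for every $T$, whereas $F(w_{\rm opt})=0$. \hfill$\blacksquare$

\end{document}
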